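\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{{\bf A Short Proof of the Integral Transform Construction of Bayes Minimax Estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fourdrinier, Strawderman and Wells showed that a spherical Bayes estimator of a
multivariate normal mean is minimax when an $I$-transform associated with the prior
satisfies a nonlinear differential inequality, and they constructed solutions of that
inequality. We give a short, self-contained proof of their theorem. The inequality and
the construction both follow from the product rule, so no Riccati equation has to be
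solved. Minimaxity follows from one integration over a ball. The proof needs neither
the finite Bayes risk nor the series expansion assumed in the original statement.
\end{abstract}

\noindent AMS 2010 subject classifications: Primary 62C20, 62C10; secondary 44A20.

\noindent Keywords and phrases: Bayes estimator, $I$-transform, minimaxity,
normal mean, spherical prior, superharmonicity.

\section{Introduction}

An estimator that is both Bayes and minimax uses prior information without increasing
the worst-case risk. For the mean of $X\sim{\cal N}_k(\theta,I_k)$ under quadratic loss,
proper Bayes minimax estimators were first found by Strawderman \cite{Str71}. Stein
\cite{Ste81} later proved, under integrability conditions, that a Bayes estimator is
minimax if its marginal density $m$ satisfies $\Delta\sqrt m\le0$. Fourdrinier,
Strawderman and Wells \cite{FSW98} applied this criterion to variance mixtures of normals,
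and Bhagwat, Strawderman and George \cite{BSG26} have recently used such marginals to
build proper Bayes minimax multiple shrinkage rules.

General spherical priors are treated by Fourdrinier, Strawderman and Wells in
\cite{FSW25}. Their main result, Theorem 3.1 there, writes Stein's criterion as a
differential inequality for an $I$-transform $F$, and produces solutions from a linear
differential equation. Their proof passes from $F$ through four successive unknown
functions. It takes the general solution of a Riccati equation from a table, appeals to
series solutions at a singular point, and then integrates back to $F$. It also relies on
Stein's theorem and on a formula for the marginal from Fourdrinier and Wells \cite{FW96}.
Riccati equations had been used earlier by DasGupta and Strawderman \cite{DS97} to find
estimators with a given risk. We know of no other proof of the theorem.

The proof given here rests on two observations. First, the unknown of the linear equation
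is $\sqrt m$ itself, and $m=hF$ for an explicit function $h$. The product rule for
$\sqrt h\,\sqrt F$ therefore gives the inequality and its solutions together. Second, the
posterior mean $\delta_\pi$ of a symmetric prior satisfies $x\cdot\delta_\pi(x)\ge0$. This
bounds the boundary term in the integration by parts and leaves no integrability
condition to check. The square root and the integration by parts are Stein's ideas, and
the factorization $m=hF$ and the use of its logarithmic derivative come from
\cite{FSW25}. We derive all that we need of them, and no result of the papers above is
assumed.

Section 2 fixes the notation. Section 3 states and proves the theorem. Section 4 deduces
the version for variance mixtures, and Section 5 contains some final comments. Two
classical facts about the $I$-transform are proved, in a few lines each, in the Appendix.

\section{The Model}

We observe $X\sim{\cal N}_k(\theta,I_k)$, $k\ge1$, and the loss is $\|\delta-\theta\|^2$.
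The prior ${\cal N}_k(0,\tau I_k)$ has Bayes risk $k\tau/(1+\tau)$, which tends to $k$ as
$\tau\to\infty$. Hence every estimator has maximum risk at least $k$, and an estimator
whose risk never exceeds $k$ is minimax.

A spherical prior is a density $\pi(\theta)=g(\|\theta\|^2)\ge0$, possibly improper, that
is not almost everywhere zero. Its radial density is
$\lambda(r)=2\pi^{k/2}r^{k-1}g(r^2)/\Gamma(k/2)$, and its marginal is
\begin{equation}\label{marg}
m(x)=(2\pi)^{-k/2}e^{-\|x\|^2/2}M(x),\qquad
M(x)=\int_{\R^k}e^{x\cdot\theta}\,e^{-\|\theta\|^2/2}\,\pi(\theta)\,d\theta .
\end{equation}

Let $\nu=(k-2)/2$ and let $I_\nu$ be the modified Bessel function. The $I$-transform of
order $\nu$ of a function $f$ is
\[
{\cal I}_\nu[f](u)=\int_0^\infty f(r)\,\sqrt{ru}\,I_\nu(ru)\,dr ,
\]
provided that the integral converges absolutely for all $u>0$. It determines $f$ almost
everywhere (Appendix \ref{A2}), so ${\cal I}_\nu^{-1}$ is well defined on its range. Polar
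coordinates in \eqref{marg} give (Appendix \ref{A1}), for $u=\|x\|>0$,
\begin{equation}\label{hF}
m(x)=h(u)\,F(u),\qquad F={\cal I}_\nu[f],
\end{equation}
where
\begin{equation}\label{hf}
h(u)=\frac{\Gamma(k/2)}{2\pi^{k/2}}\,u^{(1-k)/2}e^{-u^2/2},\qquad
f(r)=r^{(1-k)/2}e^{-r^2/2}\lambda(r).
\end{equation}

The theorem concerns priors for which $F$ exists. These include all proper priors, since
their marginals are bounded. By symmetry, $e^{x\cdot\theta}$ may be replaced by
$\cosh(x\cdot\theta)$ in \eqref{marg}, so $0<M(0)\le M(x)<\infty$ for all $x$. Being an
everywhere finite Laplace transform, $M$ is smooth and may be differentiated under the
integral sign. Thus $m$ and $F$ are smooth and positive. The Bayes estimator, that is,
the posterior mean, has Brown's \cite{Bro71} form
\[
\delta_\pi(x)=\frac{\nabla M(x)}{M(x)}=x+\gamma(x),\qquad \gamma=\frac{\nabla m}{m}.
\]
Moreover, since $t\sinh t\ge0$,
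\begin{equation}\label{out}
x\cdot\delta_\pi(x)=\frac1{M(x)}\int_{\R^k}(x\cdot\theta)\sinh(x\cdot\theta)\,
e^{-\|\theta\|^2/2}\,\pi(\theta)\,d\theta\ \ge\ 0 .
\end{equation}

\section{General Spherical Priors}

\subsection{The Main Result}

For a twice differentiable function $F$ on $]0,\infty[$, define, wherever $F\ne0$,
\begin{equation}\label{D}
D[F]=\frac{F''}{F}-\frac12\left(\frac{F'}{F}\right)^2
+\frac{F'}{F}\left[\frac{k-1}{2u}-u\right]
+\frac{(k-1)(7-3k)}{8u^2}+\frac{u^2}{2}-\frac{k+1}{2}.
\end{equation}
The following is Theorem 3.1 of \cite{FSW25}, under weaker hypotheses. The two statements
are compared after the proof.

\begin{theorem}\label{main}
\mbox{}
\begin{enumerate}
\item Consider a spherical prior with radial density $\lambda$ and with transform $F$ as
in \eqref{hF}. If $D[F]\le0$ on $]0,\infty[$, then $\delta_\pi$ is minimax.

\item Let $\varphi\le0$ be continuous on $]0,\infty[$, for instance a nonpositive
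generalized series $u^{-2}\sum_{j\ge0}b_ju^j$. Let $z_1,z_2$ be linearly independent
solutions of
\begin{equation}\label{ode}
z''+\frac{k-1}{u}\,z'-\frac12\,\varphi(u)\,z=0 ,
\end{equation}
and, for constants $c_1,c_2$ not both zero, put
\begin{equation}\label{F}
F(u)=\big(c_1z_1(u)+c_2z_2(u)\big)^2\,u^{(k-1)/2}\,e^{u^2/2}.
\end{equation}
Then $D[F]=\varphi\le0$ wherever $D[F]$ is defined.

If $F$ is the $I$-transform of order $\nu$ of a function, then the only $\lambda$ that
yields $F$ through \eqref{hF} and \eqref{hf} is, up to null sets,
\begin{equation}\label{lam}
\lambda(r)=r^{(k-1)/2}\,e^{r^2/2}\,{\cal I}_\nu^{-1}[F](r),\qquad r>0 .
\end{equation}
When this $\lambda$ is the radial density of a prior, that is, when $\lambda\ge0$, the
estimator $\delta_\pi$ is minimax. If $\lambda$ is also integrable, $\delta_\pi$ is proper
Bayes and minimax.
\end{enumerate}
\end{theorem}

\noindent{\tt Proof}\quad
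Write $Lz=z''+(k-1)z'/u$ for the radial Laplacian. Both parts follow from the identity
\begin{equation}\label{key}
D[F]=2\,\frac{Lz}{z}\qquad\text{whenever } hF=c\,z^2 \text{ for a constant } c>0,
\end{equation}
which holds on any interval where $z\ne0$. To prove it, set, for $w>0$,
\[
Q[w]=2\,\frac{L\sqrt w}{\sqrt w}
=\left(\frac{w'}{w}\right)'+\frac12\left(\frac{w'}{w}\right)^2+\frac{k-1}{u}\,\frac{w'}{w}.
\]
Logarithmic derivatives add under products, so
\[
2\,\frac{Lz}{z}=Q[hF]=Q[F]+\frac{h'}{h}\,\frac{F'}{F}+Q[h],
\qquad\text{with}\quad \frac{h'}{h}=-\frac{k-1}{2u}-u .
\]
The first two summands give the terms of \eqref{D} that contain $F$. The third gives the
others:
\begin{align*}
Q[h]&=\frac{k-1}{2u^2}-1+\frac12\left(\frac{k-1}{2u}+u\right)^2
-\frac{k-1}{u}\left(\frac{k-1}{2u}+u\right)\\
&=\frac{(k-1)(7-3k)}{8u^2}+\frac{u^2}{2}-\frac{k+1}{2}.
\end{align*}

{\it Part 1.} Since $\gamma=2\nabla\sqrt m/\sqrt m$, identity \eqref{key} with
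$z=\sqrt{hF}$ gives, for $x\ne0$,
\[
2\dv\gamma+\|\gamma\|^2=4\,\frac{\Delta\sqrt m}{\sqrt m}=2\,D[F](\|x\|)\le0 .
\]
Fix $\theta$ and let $p$ be the density of ${\cal N}_k(\theta,I_k)$. As
$\nabla p=-(x-\theta)\,p$,
\begin{align*}
\|\delta_\pi-\theta\|^2\,p
&=\big(\|x-\theta\|^2+2\dv\gamma+\|\gamma\|^2\big)\,p-2\dv(p\gamma)\\
&\le\|x-\theta\|^2\,p-2\dv(p\gamma).
\end{align*}
On the sphere $\|x\|=R$, inequality \eqref{out} reads $-\gamma(x)\cdot x/R\le R$. The
divergence theorem therefore gives, with $\sigma$ the surface measure,
\[
\int_{\|x\|\le R}\|\delta_\pi-\theta\|^2\,p\,dx\ \le\ k+2R\int_{\|x\|=R}p\,d\sigma .
\]
The last term is $O\big(R^ke^{-(R-\|\theta\|)^2/2}\big)$. Letting $R\to\infty$ shows that
the risk is at most $k$, so $\delta_\pi$ is minimax.

\medskip
{\it Part 2.} The function $z=c_1z_1+c_2z_2$ satisfies $2Lz=\varphi z$, and $hF$ is a
positive constant times $z^2$. So $D[F]=\varphi$ by \eqref{key}. Formula \eqref{lam} is
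\eqref{hf} solved for $\lambda$. If $\lambda$ is a radial density, then $F>0$ on
$]0,\infty[$, so $D[F]\le0$ everywhere and Part 1 applies. An integrable $\lambda$ can be
normalized without changing $\delta_\pi$. \hfill$\Box$

\vspace{.3cm}

\noindent{\bf Remark.} The statement in \cite{FSW25} also assumes that the Bayes risk is
finite and that $\varphi$ is a generalized series. Neither assumption was used above.

The inequality is printed there as $D[F]<0$, although the proof there works with the weak
inequality. Part 1 covers both versions. In Part 2, the equality $D[F]=\varphi$ shows that
the inequality is strict exactly where $\varphi<0$. Strictness cannot be asserted in
general, as the flat prior ($\varphi=0$, $z=1$) shows.

Finally, with $\varphi$ merely continuous the construction is exhaustive. By \eqref{key},
every prior satisfying the condition of Part 1 arises in Part 2, from $\varphi=D[F]$ and
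$z=\sqrt{hF}$.

\subsection{An Example on the Sign of the Radial Density}

That $\lambda$ is the radial density of a prior is the opening hypothesis of the theorem
in \cite{FSW25}, and we have kept it. A remark there suggests that $\lambda\ge0$ follows
from $F\ge0$. The following example shows that the sign has to be checked.

Take $k=3$, $\varphi=-2$ and $z(u)=\sin u/u$. Then \eqref{F} becomes
\[
F(u)=e^{u^2/2}\,\frac{\sin^2u}{u}=\frac12\,e^{u^2/2}\int_0^2\sin(tu)\,dt .
\]
The kernel of ${\cal I}_{1/2}$ is $\sqrt{2/\pi}\,\sinh(ru)$, and
\[
\sqrt{\frac2\pi}\int_0^\infty e^{-r^2/2}\sin(tr)\sinh(ru)\,dr
=\operatorname{Im}e^{(u+it)^2/2}=e^{(u^2-t^2)/2}\sin(tu).
\]
By Fubini's theorem, $F={\cal I}_{1/2}[f]$ with
$f(r)=\frac12e^{-r^2/2}\int_0^2e^{t^2/2}\sin(tr)\,dt$. The kernel is positive, and $F$
vanishes at $u=\pi$ without vanishing identically. Hence $f$, and therefore $\lambda$,
takes both signs.

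\section{The Variance Mixtures of Normals Case}

Identity \eqref{key} also shortens the proof of Corollary 4.1 of \cite{FSW25}. Suppose
that $\theta$ given $v$ is ${\cal N}_k(0,vI_k)$ and that $v$ has a possibly improper
density $\rho$, with finite marginal. Then $X$ given $v$ is ${\cal N}_k(0,(1+v)I_k)$, and
the substitution $t=1/(1+v)$ gives
\begin{equation}\label{G}
m(x)=(2\pi)^{-k/2}\,G\!\left(\frac{\|x\|^2}{2}\right),\qquad
G(s)=\int_0^1e^{-st}\,t^{k/2-2}\,\rho\!\left(\frac{1-t}{t}\right)dt .
\end{equation}

\begin{corollary}
\mbox{}
\begin{enumerate}
\item The estimator $\delta_\pi$ is minimax if
\begin{equation}\label{Gc}
\frac{G'(s)}{G(s)}-2\,\frac{G''(s)}{G'(s)}\le\frac ks\qquad\forall s>0 .
\end{equation}
\item Let $\varphi(s)\le k/s$ be continuous on $]0,\infty[$, let $\Phi$ be a primitive of
$\varphi$, and let $w$ be a primitive of $e^{-\Phi/2}$. Then $G=w^2$ satisfies the
inequality in \eqref{Gc} wherever $G\neq0$. If $G$ is the Laplace transform of a
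nonnegative function $q$ vanishing outside $]0,1[$, then the mixing density
$\rho(v)=(1+v)^{k/2-2}\,q(1/(1+v))$ gives a minimax estimator, which is proper Bayes when
$\rho$ is integrable.
\end{enumerate}
\end{corollary}

\noindent{\tt Proof}\quad
For $G=w^2$, the left side of \eqref{Gc} equals $-2w''/w'$. In Part 1, take $w=\sqrt G$,
so that $w'<0$, and put $z(u)=w(s)$ with $s=u^2/2$. Then
\[
Lz=k\,w'+2s\,w''=s\,w'\left(\frac ks+2\,\frac{w''}{w'}\right)\le0 .
\]
Thus $D[F]\le0$ by \eqref{key}, and Theorem \ref{main} applies. In Part 2,
$-2w''/w'=\varphi$, and substituting the stated $\rho$ in \eqref{G} returns $G$, so Part 1
applies. \hfill$\Box$

\section{Concluding Remarks}

The nonlinear condition on the $I$-transform and the linear equation that generates its
solutions are the two sides of \eqref{key}. The passage from $\Delta\sqrt m\le0$ to
minimaxity used only the smoothness of $m$ and inequality \eqref{out}. It therefore applies
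to every prior with a finite marginal that is invariant under $\theta\mapsto-\theta$.
Neither the theorem nor this proof identifies the functions $\varphi$ for which the inverse
transform in \eqref{lam} exists and is nonnegative. That remains the main step in applying
the construction.

\appendix
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\section*{Appendix}

\subsection{The marginal as an $I$-transform}\label{A1}

Write $Z\sim{\cal N}_k(0,I_k)$ as $\|Z\|\,\omega$, with $\omega$ uniform on the unit sphere
and independent of $\|Z\|$. The odd moments of $\omega_1$ vanish, and
\[
E\,\omega_1^{2j}=\frac{E\,Z_1^{2j}}{E\,\|Z\|^{2j}}
=\frac{(2j)!\;\Gamma(k/2)}{4^j\,j!\;\Gamma(j+k/2)} .
\]
Comparison with the series defining $I_\nu$ gives Poisson's classical formula
\[
E\,e^{t\omega_1}=\Gamma(k/2)\sum_{j\ge0}\frac{(t/2)^{2j}}{j!\,\Gamma(j+k/2)}
=\Gamma(k/2)\,(2/t)^{\nu}I_\nu(t),\qquad t>0 .
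\]
Hence, for $u=\|x\|>0$, Tonelli's theorem gives
\begin{equation}\label{MF}
M(x)=\int_0^\infty E\,e^{ru\omega_1}\,e^{-r^2/2}\lambda(r)\,dr
=2^\nu\,\Gamma(k/2)\,u^{(1-k)/2}\,{\cal I}_\nu[f](u),
\end{equation}
which is \eqref{hF}.

\subsection{Uniqueness of the inverse transform}\label{A2}

Suppose that ${\cal I}_\nu[f]=0$, and let $\lambda$ and $\pi$ be the signed functions
corresponding to $f$. Applying \eqref{MF} to the positive and negative parts of $f$ shows
that the measures $e^{-\|\theta\|^2/2}\pi^{\pm}(\theta)\,d\theta$ have the same finite
moment generating function on $\R^k$. They are therefore equal, and $f=0$ almost
everywhere.

\end{document}
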